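# Tangent Proximity in Manifold Learning Can Have a Non-computable Cost

Claude

*Autonomous unpublished manuscript*

**Abstract** Manifold Learning (ML) asks for an Embedding mapping of a q-dimensional Data manifold into $R^q$ and a Reconstruction mapping whose composition is uniformly close to the identity. Tangent Bundle ML, introduced by Bernstein and Kuleshov, also asks that the tangent spaces be reconstructed. We separate the two problems. For q = 4 and for every q ≥ 12 we construct hypersurfaces $X_m$ with boundary, each covered by a single smooth chart, with reach bounded below and diameter O(m). They have ML-solutions of any prescribed accuracy whose Lipschitz constants do not depend on m. Suppose, however, that a solution has tangent error bounded away from its largest possible value and sufficiently small reconstruction error, both in the uniform norm. Then its condition number (the norm of the reconstruction Jacobian times the diameter of the embedded set) eventually exceeds a tower of twos of height m when q = 4, and every computable function of m when q ≥ 12.

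## 1 Introduction

Dimensionality Reduction replaces high-dimensional observations by a few coordinates. In **Manifold Learning** (ML) the observations lie on a q-dimensional **Data manifold** (D-manifold) $X \subset R^p$. One looks for an **Embedding mapping** $h: X \to R^q$ and a **Reconstruction mapping** g such that

$$g(h(x)) \approx x \quad \text{for all } x \in X. \qquad (1)$$

Bernstein and Kuleshov [1] considered D-manifolds covered by a single chart. They argued that (1) should be complemented by the **Tangent proximity**

$$\mathrm{Span}\, J_g(h(x)) \approx L(x) \quad \text{for all } x \in X, \qquad (2)$$

where $J_g$ is the Jacobian of g and L(x) is the tangent space to X. They called the resulting problem **Tangent Bundle Manifold Learning** (TBML) and proposed the Grassmann&Stiefel Eigenmaps algorithm for it.

A chart satisfies (1) and (2) exactly, so both problems have solutions. We ask how much more a solution of the TBML may cost. One could hope that a well-conditioned solution of (1) can always be corrected, with a controlled loss, so as to satisfy (2). We prove that the loss has no elementary bound when q = 4 and no computable bound when q ≥ 12. This holds even if (2) only requires the angle between the two spaces to be at most 89°.

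There are a number of positive results. Convergence rates for the algorithm of Ref. [1] were studied in Ref. [2]. Without a global parameterization, a manifold of positive reach and its tangent spaces can be estimated at polynomial rates [3], [4]. Generalization bounds for an autoencoder with a tangent penalty are given in Ref. [5], assuming a well-conditioned chart. The known topological obstructions for autoencoders [6–8] concern manifolds that have no single chart.

The idea of turning undecidability into geometric lower bounds is due to Nabutovsky [9]. Undecidability of embeddability in codimensions zero and one [10] gives non-computable complexity of embeddings [11]. Tower-type bounds in dimension four come from balanced group presentations [12–14]. In these works the obstruction is the fundamental group, which does not distinguish continuous from smooth mappings. They therefore do not separate (1) from (2).

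The closest earlier result is that of Manin and Weinberger [15]. They prove that smooth embeddability is undecidable for certain manifolds which all embed piecewise linearly. Their codimension is even and at least two, and their obstruction comes from the normal bundle. In the problem of Ref. [1] the codimension of h(X) is zero, and there is no normal bundle.

Our D-manifolds are flat domains with two families of holes, which can be filled in two ways so as to produce a sphere. One way is evident. The other requires proving that a given group is trivial. In each hole of one family we place an insert which is compatible with the evident filling topologically, but not smoothly. The inserts are built from two classical phenomena: knots that are topologically but not smoothly slice [16], and exotic spheres that do not embed in low codimension [17].

Section 2 states the result. Section 3 shows that the Tangent proximity produces a smooth chart. The inserts are constructed in Section 4 and the D-manifolds in Section 5. Section 6 chooses the groups and completes the proof.

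## 2 Cost of the Tangent proximity

By a D-manifold we mean a compact connected smooth q-dimensional submanifold $X \subset R^p$ with boundary which embeds smoothly in $R^q$. Its interior is covered by a single chart in the sense of Ref. [1]. The **reach** of X is the supremum of the numbers τ such that every point within distance τ of X has a unique nearest point in X.

**Solution definition.** A solution θ = (h, g) consists of a continuous mapping $h: X \to R^q$ and a $C^1$ mapping g from a neighborhood of h(X) to $R^p$. Its **Reconstruction error**, **Tangent error** and **Condition number** are

$$\delta(\theta) = \max_{x \in X} \|x - g(h(x))\|, \qquad \sigma(\theta) = \sup_{x \in X} d_{P,2}\big(L(x), \mathrm{Span}\, J_g(h(x))\big),$$

$$\kappa(\theta) = \mathrm{diam}\, h(X) \cdot \max_{y \in h(X)} \|J_g(y)\|.$$

Here $d_{P,2}$ is the operator norm of the difference of the orthogonal projectors, as in Ref. [1]. It is the sine of the largest principal angle, and it equals 1 if $J_g$ loses rank. Thus σ(θ) ≤ 1 always.

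The Condition number is invariant under rescaling of $R^q$. It measures how strongly g can amplify an error in the features, taken relative to their range. If h and g are Λ-Lipschitz, then $\kappa(\theta) \le \Lambda^2 \, \mathrm{diam}\, X$.

Put Tw(0) = 1 and $\mathrm{Tw}(m+1) = 2^{\mathrm{Tw}(m)}$.

**Theorem 1.** Let q = 4 or q ≥ 12. There are constants τ, C > 0, a function Φ, and q-dimensional D-manifolds $X_m \subset R^{q+1}$, m = 1, 2, …, with reach at least τ, diameter at most Cm and volume at most $Cm^q$, such that the following holds in every $R^p \supseteq R^{q+1}$.

(i) For every δ > 0 there is Λ(δ) such that each $X_m$ has a solution with δ(θ) ≤ δ in which $h: R^p \to R^q$ and $g: R^q \to R^p$ are smooth and Λ(δ)-Lipschitz. If q ≥ 12, then Λ does not depend on δ. If p ≥ 2q + 1, we can also have h∘g = id, so that g is an embedding and both mappings have full rank.

(ii) For every σ < 1 there is $\delta_0 > 0$, independent of m, such that every solution on $X_m$ with $\delta(\theta) \le \delta_0$ and σ(θ) ≤ σ satisfies κ(θ) ≥ Φ(m).

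(iii) If q = 4, then Φ(m) ≥ Tw(m) for all large m. If q ≥ 12, then Φ eventually exceeds every computable function.

**Note.** Each $X_m$ satisfies the local bi-Lipschitz assumption on the chart made in Ref. [1], with constants depending on m. This dependence is unavoidable, since a well-conditioned chart is itself a cheap TBML-solution. The manifolds $X_m$ have many boundary components. We make no claim for balls, for averaged errors, or for the remaining values of q.

**Corollary of Theorem 1.** Let q ≥ 12 and σ < 1. Suppose that a learning procedure, given n sample points of $X_m$, returns a solution whose Condition number is bounded by a computable function of n and m. Then the least n for which it can achieve $\delta(\theta) \le \delta_0$ and σ(θ) ≤ σ eventually exceeds every computable function of m.

Indeed, a computable bound on n for infinitely many m would give a computable bound on Φ(m) for the same m.

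## 3 Tangent proximity and smooth charts

Call a smooth embedding **expanding** if it does not decrease the length of any tangent vector.

**Lemma 1.** There is $c_0 > 0$ with the following property. Let $X \subset R^p$ be a compact smooth q-manifold with boundary and with reach at least τ. Let θ be a solution with σ(θ) ≤ σ < 1 and δ(θ) ≤ δ, where $0 < \delta \le c_0(1-\sigma)\tau$. Then every compact q-dimensional submanifold X′ ⊂ X at distance greater than 10δ from ∂X has an expanding embedding into $R^q$ whose image has diameter at most 5κ(θ).

*Proof:* Let π be the nearest-point projection onto X. We use standard consequences of the reach bound [18], valid away from ∂X and at scales small compared with τ. A ball centered on X meets X in a disc. The projection π is smooth, ‖Dπ‖ ≤ 2, and the kernel of Dπ(z) is the normal space at π(z). Also, $d_{P,2}(L(x), L(x')) = O(\|x-x'\|/\tau)$.

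Put φ = π∘g. Then

$$\|\varphi(h(x)) - x\| \le 2\delta, \qquad h(x) = h(x') \ \Rightarrow\ \|x - x'\| \le 2\delta. \qquad (3)$$

Fix $x_0$ at distance greater than 10δ from ∂X. Let B′ ⊂ B be the closed discs cut out of X by the balls about $x_0$ of radii 2δ and 5δ. Let $U \cong R^q$ be the open disc corresponding to the radius 10δ. By (3), the connected set h(B′) misses h(∂B), and φ(h(B)) ⊂ U.

For x ∈ B, the distance between $\mathrm{Span}\, J_g(h(x))$ and L(φ(h(x))) is at most σ + O(δ/τ) < 1. Hence Dφ is invertible at every point of h(B).

The homotopy π((1 − s)x + s·g(h(x))) moves points by at most 2δ, so $\deg(\varphi \circ h, B, x_0) = 1$. Extend the restriction of φ to h(B) to a continuous mapping $R^q \to U$. The product formula for the degree [19] gives

$$1 = \sum_V \deg(h, B, V)\, \deg(\varphi, V, x_0),$$

where V runs over the bounded components of $R^q \setminus h(\partial B)$.

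If a term is nonzero, then V ⊂ h(B) and V contains a preimage of $x_0$. By (3), all preimages of $x_0$ in h(X) lie in h(B′). So there is exactly one nonzero term, its component V contains h(B′), and $\deg(\varphi, V, x_0) = \pm 1$. The determinant of Dφ has constant sign on V. Therefore $x_0$ has exactly one preimage $\psi(x_0)$ in h(X), and this preimage is an interior point of h(X).

By uniqueness, ψ agrees near $x_0$ with a local inverse of φ. Thus ψ is a $C^1$ embedding of a neighborhood of X′ into h(X), and $\|(D\psi)^{-1}\| \le 2\max\|J_g\|$. It remains to multiply ψ by $4\max\|J_g\|$ and approximate it on X′, in the $C^1$ norm, by a smooth embedding. □

## 4 Inserts

All homology is integral, and corners are rounded. Let A be a compact connected oriented smooth q-manifold with a framed circle c ⊂ ∂A. Let μ be a copy of c pushed into the interior, with a tubular neighborhood $S^1 \times B^{q-1}$. Removing the interior of this neighborhood gives the **insert** Q. Denote its new boundary component $S^1 \times S^{q-2}$ by $\partial_0 Q$.

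**Lemma 2.** For q = 4 and for q ≥ 12 there is a pair (A, c) such that:

(a) A embeds smoothly in $S^q$.

(b) Q embeds topologically in $S^1 \times B^{q-1}$, by the identity on $\partial_0 Q$. For q ≥ 12 this embedding is bi-Lipschitz, and smooth near $\partial_0 Q$.

(c) The union of A and a 2-handle attached along c does not embed smoothly in any homology q-sphere.

Property (b) does not depend on the framing of μ, since a change of framing extends over $S^1 \times B^{q-1}$. The lemma is proved in Sections 4.1 and 4.2.

### 4.1 Dimension four

Let K be the untwisted positive Whitehead double of the right-handed trefoil. We use the following results.

- Since K has Alexander polynomial 1, it bounds a locally flat disc in $B^4$ whose exterior V has fundamental group Z. Locally flat surfaces have normal bundles, unique up to isotopy. A simply connected homology 4-sphere is homeomorphic to $S^4$. A locally flat 2-sphere in $S^4$ whose complement has fundamental group Z is unknotted. See Ref. [20], in particular Sections 9.3 and 11.7.
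- The Ozsváth–Szabó concordance invariant is additive, ignores the orientation of the knot, and vanishes on knots that bound a smooth disc in a homology ball [21]. It equals 1 on K [22].
- Every homeomorphism of $S^1 \times S^2$ extends over $S^1 \times B^3$ [23].

Let E be the exterior of K in $S^3$, and put M = E × [−1, 1]. In ∂E × [−1, 1] take a longitude λ at level 0 and meridians $c_\pm$ at levels ±1/2, all framed by the level tori. Tie a small copy of K into λ, keeping the framing, and call the result λ′. Define A as M with a 2-handle attached along λ′, and put $c = c_-$.

Attaching a three-dimensional 2-handle to E along a meridian gives a 3-ball. The longitude, pushed inside E, is the zero-framed knot K in this ball. Hence M with a handle along $c_-$ or along $c_+$ is $B^3 \times [-1, 1] = B^4$. To make this identification we first push λ′ into the top face in the case of $c_-$, and into the bottom face in the case of $c_+$. The two faces have opposite orientations.

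Recall that the trace of a knot is $B^4$ with a zero-framed 2-handle attached along it. We have shown that A with a handle along $c_-$ is the trace of K#K, up to the orientation of a summand. With a handle along $c_+$ it is the trace of the sum of K and its mirror image. Orient the small copy of K so that the latter sum is smoothly slice. The trace of a smoothly slice knot embeds smoothly in $S^4$, which proves (a).

If the trace of K#K embedded smoothly in a homology sphere, the core of its handle would be a smooth disc in the homology ball complementary to $B^4$. But the Ozsváth–Szabó invariant of K#K is 2. This proves (c).

For (b), note that the locally flat disc for K gives a concordance from λ′ to λ in an outer collar of M. The concordance has a product neighborhood which respects the framings. Therefore A embeds topologically in the union of M, this collar and a handle along λ, by the identity on M.

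That union is the product of an interval with a part of the zero-surgery manifold ∂V. So it lies in the double DV of V. We have χ(DV) = 0 and $\pi_1(DV) = Z$, generated by μ.

Let W ⊃ Q be the complement in DV of the open tube around μ. Then $W \cup (B^2 \times S^2)$ is simply connected and has Euler characteristic 2, so it is homeomorphic to $S^4$. Thus W is the exterior of a 2-knot with group Z, and $W \cong S^1 \times B^3$. By the last of the quoted results, the homeomorphism can be taken to be the identity on the boundary. □

### 4.2 Dimensions q ≥ 12

Let Σ be the exotic 8-sphere. We use the following facts [24], [25].

- The group of homotopy 8-spheres is Z/2, and Σ bounds no stably parallelizable manifold.
- We have $\pi_{10}(S^2) = Z/15$ and $\pi_8^s = (Z/2)^2$. The cokernel of the J-homomorphism in $\pi_8^s$ is Z/2. It is generated by the stabilization of Toda's element $\varepsilon_3 \in \pi_{11}(S^3)$.

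They imply the classical diffeomorphism (compare Ref. [17])

$$\Sigma \times B^4 \cong S^8 \times B^4. \qquad (4)$$

Indeed, by the π–π theorem [26], smooth manifolds with a homotopy equivalence of pairs to $(S^8 \times B^4, S^8 \times S^3)$ are classified by their normal invariants in $\pi_8(G/O)$. The invariant of $\Sigma \times B^4$ is the nonzero element of the cokernel of J. The element $\varepsilon_3$ is a family of self-equivalences of $S^3$ parameterized by $S^8$. It defines a self-equivalence of $S^8 \times B^4$ with the same invariant, and (4) follows.

Put n = q − 11, let $T^n = S^1 \times T^{n-1}$ be the torus, and let

$$Q_0 = (\Sigma \times B^3) \setminus \mathrm{int}\, B^{11}.$$

In the boundary component $N = T^n \times S^{10}$ of $T^n \times Q_0$, choose n disjoint coordinate circles. Let c be the first of them, with the product framing. The manifold A is $T^n \times Q_0$ with 2-handles attached along the other n − 1 circles. Their framings are fixed in the proof of (b).

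*Proof of (b):* The sphere Σ is a union of two discs. Coning the gluing diffeomorphism gives a bi-Lipschitz homeomorphism $\Sigma \to S^8$ which is a diffeomorphism off one point. Take the ball $B^{11}$ away from the fibre over that point.

Since $S^8 \times B^3 \subset S^{11}$, we obtain a bi-Lipschitz embedding of $Q_0$ in an 11-ball. It takes $S^{10}$ to the boundary and is smooth near $S^{10}$. Embed the product of $T^{n-1}$ and this ball in $S^{q-1}$ as a tube around a torus. This embeds $T^n \times Q_0$ in $S^1 \times S^{q-1}$.

The complement of the tube in $S^{q-1}$ is simply connected. So the last n − 1 circles bound disjoint smooth discs on the outer side of N. We take neighborhoods of these discs as the handles. Now $A \subset S^1 \times S^{q-1}$, and μ is a circle $S^1 \times \{\text{point}\}$ in the smooth part. The exterior of this circle is $S^1 \times B^{q-1}$.

*Proof of (a):* By (4) and the inclusion $S^1 \times B^3 \subset B^4$, the manifold $S^1 \times \Sigma \times B^3$ embeds smoothly in $S^{12}$. Remove from $S^{12}$ a small open ball inside $S^1 \times B^{11}$. This gives an embedding $S^1 \times Q_0 \subset \mathrm{int}\, B^{12}$ in which $S^1 \times S^{10}$ faces $\partial B^{12}$. Embed $T^{n-1} \times B^{12}$ in $S^q$ as a tube around a torus.

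Again the last n − 1 circles bound disjoint discs on the outer side of N. The obstruction to extending each prescribed framing over its disc lies in Z/2 and is determined by the spin structure induced from $S^q$. Twisting the tube by a mapping $T^{n-1} \to SO(12)$ changes this spin structure by an arbitrary class in $H^1(T^{n-1}; Z/2)$. Hence all the obstructions can be removed.

*Proof of (c):* Suppose that the embedding exists. Then N divides the homology sphere into two compact manifolds W and W′. Here $W \supset T^n \times Q_0$, and W′ contains the n handles. The Mayer–Vietoris sequence gives

$$H_i(N) \cong H_i(W) \oplus H_i(W'), \qquad 0 < i < q-1.$$

By Alexander duality, W and W′ have no homology in higher degrees and have equal total Betti numbers. Thus $H_*(W)$ is free of total rank $2^n$.

The coordinate circles bound in W′, so $H_1(N) \to H_1(W)$ is an isomorphism. Therefore the projection $T^n \times Q_0 \to T^n$ extends to a mapping $t: W \to T^n$. The inclusion $T^n \times \{\text{point}\} \to W$ is then split injective in homology. Comparing ranks shows that it is a homology isomorphism.

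Let $W_0$ be the closure of $W \setminus (T^n \times Q_0)$, so that $\partial W_0 = T^n \times \Sigma \times S^2$. By duality, $H_*(Q_0, \Sigma \times S^2)$ is a single copy of Z, generated by a fibre $(B^3, S^2)$. Apply excision and the five lemma to the inclusion

$$(T^n \times B^3,\ T^n \times S^2) \to (W, W_0).$$

They show that $T^n \times S^2 \to W_0$ is a homology isomorphism. So all obstruction groups vanish, and the projection $T^n \times S^2 \to S^2$ extends to a mapping $a: W_0 \to S^2$. We may take t and a smooth.

The manifold $W_0$ is stably parallelizable, because it lies in a punctured homology sphere. The preimage of a generic value $(t_0, y)$ of (t, a) is therefore a compact stably framed 9-manifold. Its boundary is $a_0^{-1}(y)$, where $a_0: \Sigma \times S^2 \to S^2$ is the restriction of a over $t_0$. The mapping $a_0$ has degree one on the fibres $S^2$.

Fix $u_0 \in S^2$. Since $H^2(\Sigma) = 0$, there is a smooth mapping $\omega: \Sigma \to SO(3)$ with $\omega(s)u_0 = a_0(s, u_0)$. The mapping $a_1(s, u) = \omega(s)u$ is homotopic to $a_0$ on $\Sigma \vee S^2$. Hence $a_0$ is homotopic to $a_1$ modified in a small ball by an element $\beta \in \pi_{10}(S^2)$. We choose this ball disjoint from $a_1^{-1}(y)$.

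The manifold $a_1^{-1}(y)$ is a graph over Σ. So in the framed bordism group $\pi_8^s$ we have

$$0 = [a_0^{-1}(y)] = [\Sigma, \text{ some framing}] \pm [\beta].$$

The last term vanishes, because it is killed by both 15 and 2. Thus Σ bounds a stably parallelizable manifold, which is a contradiction. □

### 4.3 Smooth embeddings of the insert

**Lemma 3.** For a suitable framing of μ, the insert Q embeds smoothly in $B^2 \times S^{q-2}$, by the identity on $\partial_0 Q$. In every smooth embedding $Q \subset S^q$, the side W of $\partial_0 Q$ which contains Q has $H_1(W) = 0$.

*Proof:* The first claim follows from (a), since circles in $S^q$ are unknotted for q ≥ 4.

For the second claim, the first homology groups of the two sides have direct sum $H_1(\partial_0 Q) = Z$. Suppose that $H_1(W) = Z$. By the Mayer–Vietoris sequence and Alexander duality, W has the homology of a circle. Restoring the tube around μ gives a homology $S^1 \times S^{q-1}$ which contains A, and c generates its first homology.

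In an outer collar of A, take the tube $S^1 \times B^{q-2} \times [0,1]$ over the framed neighborhood of c. Replace it by $B^2 \times \partial(B^{q-2} \times [0,1])$. This surgery produces a homology sphere containing A together with the handle $B^2 \times B^{q-2} \times \{0\}$, contrary to (c). □

## 5 Constructing the Data manifolds

Fix a smooth link $\mathcal L \subset R^q$ of e spheres of dimension q − 2. Fix a finite presentation $\langle g_1, \dots, g_d \mid \mathcal R \rangle$ of its group Γ, in which $g_1$ is a meridian of the first component. From now on, constants C depend only on these fixed data.

A **program of length m** is a list of words which starts with $g_1, \dots, g_d$ and has m further entries. Each further entry is a product of two earlier entries or their inverses. Let $r_1, \dots, r_e$ be entries of such a program, and put

$$P = \langle g_1, \dots, g_d \mid \mathcal R, r_1, \dots, r_e \rangle.$$

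Let $\mathrm{Area}_P(g_1)$ be the least number of conjugates of relators and their inverses whose product is freely equal to $g_1$. It is infinite if there is no such product.

A presentation is **AC-trivial** if its list of relators can be turned into the list of generators by inverting a relator, conjugating a relator, and multiplying one relator by another.

**Theorem 2.** Let q = 4 or q ≥ 12. There is τ > 0 such that every P as above, with m ≥ 1, determines a compact connected smooth hypersurface $X_P \subset R^{q+1}$ with boundary. It has reach at least τ, diameter at most Cm, volume at most $Cm^q$, and the following properties.

1) Statement (i) of Theorem 1 holds for $X_P$, with Λ(δ) independent of P.

2) $X_P$ embeds smoothly in $R^q$ in each of two cases:

- q = 4, the link is trivial, Γ is presented as the free group on its standard meridians, and P is AC-trivial;
- q ≥ 12, e = 1, and P presents the trivial group.

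3) For every σ < 1 there is $\delta_0 > 0$, independent of P, such that every solution on $X_P$ with $\delta(\theta) \le \delta_0$ and σ(θ) ≤ σ satisfies

$$\mathrm{Area}_P(g_1) \le C\,\kappa(\theta)^{2q+1}. \qquad (5)$$

Section 5.1 gives the construction, and Sections 5.2–5.4 prove the three properties.

### 5.1 The construction

**Step 1 [Local relators].** Introduce a letter $z_j$ for each entry of the program, with $z_j = g_j$ for j ≤ d. The m products and the e words $r_i$ become m + e relators of length at most 3. We spread the letters over the lattice $Z^3 \subset Z^q$.

To $z_j$ assign the row of points (s, j, 0), 0 ≤ s ≤ 3(m + e). If the l-th letter of the i-th relator is $z_j^{\pm 1}$, put s = 3(i − 1) + l. Add the column (s, t, 1), 0 ≤ t ≤ j, and join it to the row by the edge from (s, j, 1) to (s, j, 0). Each letter now has a tree in the lattice, and these trees are disjoint.

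Let P′ be obtained from the presentation of Γ by adding a generator $x_v$ for every vertex v of the trees, and the following relators:

- $x_v x_w^{-1}$ for every edge vw;
- the m + e short relators, written in the generators $x_{(s,0,1)}$;
- $g_j^{-1} x_{(0,j,0)}$ for j ≤ d.

If there are k − e vertices, then there are k new relators, and $k = O(m^2)$. Up to translation, the new relators come from a finite list which does not depend on P.

Replacing each $x_v$ by the corresponding entry of the program sends each relator of P′ to a relator of P or to the trivial word. Hence

$$\mathrm{Area}_P(g_1) \le \mathrm{Area}_{P'}(g_1). \qquad (6)$$

Successive substitutions, which are AC-moves, turn P′ into P together with one relator expressing each $x_v$ through the $g_j$. So P′ presents the same group as P, and it is AC-trivial if P is.

**Step 2 [Spheres and circles].** In a small ball around every $v \in Z^q$, put a translate $S_v$ of a fixed round (q − 2)-sphere. Put a copy of $\mathcal L$ in one more small ball, whose lattice translates miss the other balls. The complement of all these spheres has group $\Gamma * F$, where F is freely generated by the meridians $x_v$.

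Represent each relator from the finite list by a smooth circle in this complement. For relators not involving the $g_j$, let the circle avoid all translates of the ball containing $\mathcal L$. By general position, we may assume that the circles project to disjoint embedded circles in $R^q/Z^q$.

Each circle bounds a disc in the upper half-space of $R^{q+1}$. Since q + 1 ≥ 5, we may assume that the discs also project to disjoint embedded discs.

Choose ρ > 0 small enough for this periodic configuration. In particular, the 5ρ-tubes around the spheres and circles are embedded and disjoint, and the tubes around the spheres lie inside their balls.

For the given P, keep $\mathcal L$, the spheres $S_v$ at the vertices of the trees, and the translated circles which represent the new relators of P′. These are k spheres and k circles. Their 5ρ-tubes and the small balls that contain the spheres lie in a ball $B_{R-2} \subset R^q$ with R ≤ Cm.

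**Step 3 [Inserts].** Remove from $B_R$ the open ρ-tubes around the k spheres and the k circles. Surgery along the discs of Step 2 replaces the tube around each circle by a smooth cap $B^2 \times S^{q-2} \subset R^{q+1}$. In each cap, keep only the copy $Q_i$ of the insert given by Lemma 3. The resulting manifold is $X_P$.

In any ball of fixed radius, and apart from the round outer boundary, $X_P$ coincides up to translation with one of finitely many smooth models. This gives the bounds on reach and volume.

### 5.2 Solutions of the ML

Define $\iota: X_P \to R^q$ to be the identity on the flat part. On $Q_i$, let it be the embedding of Lemma 2(b) into the tube which was removed around the i-th circle. Then ι is a topological embedding.

Both ι and $\iota^{-1}$ move points by a bounded distance, and both have finitely many local models. Hence their moduli of continuity are bounded independently of P. For q ≥ 12 they are uniformly Lipschitz.

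A bounded uniformly continuous function on a subset of a Euclidean space is within ε of a smooth Lipschitz function on the whole space. The Lipschitz constant depends only on ε, the bound and the modulus: take an infimal convolution with a multiple of the distance, and then mollify. For a Lipschitz function the constant does not depend on ε.

Apply this to the coordinates of the two displacements. First choose $v: R^q \to R^{q+1}$ within δ/4 of $\iota^{-1}$, with Lipschitz bound $\Lambda_v \ge 1$. Then choose $u: R^{q+1} \to R^q$ within $\delta/(4\Lambda_v)$ of ι, with Lipschitz bound $\Lambda_u \ge 1$. We obtain

$$\|v(u(x)) - x\| \le \delta/2 \quad \text{for all } x \in X_P.$$

So we can take g = v and h = u, ignoring any extra coordinates of $R^p$.

If p ≥ 2q + 1, we use q extra coordinates z for the usual shear:

$$h(x, z) = u(x) + \Lambda_u z, \qquad g(y) = \big(v(y),\ (y - u(v(y)))/\Lambda_u\big).$$

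Then h∘g = id. For y = u(x) with $x \in X_P$, the second component of g(y) has norm at most δ/2. This proves property 1).

### 5.3 Existence of a smooth chart

By construction, $X_P$ is a proper subset of a closed manifold M. This manifold is obtained from $S^q$ by surgery on the k spheres and then on the k circles. Its fundamental group is presented by P′.

In the first case of property 2), M bounds a five-dimensional handlebody with one 0-handle, k 1-handles and k 2-handles, attached according to P′. Homotopic circles in a 4-manifold are isotopic. So the AC-moves are realized by handle slides, after which the handles cancel, whatever their framings. This is the argument of Andrews and Curtis [27], and it gives $M \cong S^4$.

In the second case, surgery on the spheres gives a manifold with the homology of a connected sum of k copies of $S^1 \times S^{q-1}$. The k circles normally generate its fundamental group, so they form a basis of its first homology. Thus M is a homotopy sphere. By the h-cobordism theorem, M minus an open ball is diffeomorphic to $B^q$.

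In both cases $X_P$ embeds smoothly in $R^q$.

### 5.4 Lower bound for solutions of the TBML

Let Ω be the ball $B_{R-1}$ without the open 2ρ-tubes around the spheres and the open ρ-tubes around the circles. Let X′ be the union of Ω and the inserts, each with a fixed thin collar of $\partial Q_i \setminus \partial_0 Q_i$ removed. The distance from X′ to $\partial X_P$ is bounded below independently of P.

For small $\delta_0$, Lemma 1 gives an expanding embedding $\psi: X' \to R^q \subset S^q$ whose image has diameter D ≤ 5κ(θ).

**Step 1 [The holes are filled in the other way].** The complement of the interior of ψ(Ω) in $S^q$ consists of disjoint compact pieces, one for each component of ∂Ω. The Mayer–Vietoris sequence gives

$$Z^{2k} = H_1(\partial \Omega) \cong H_1(\Omega) \oplus \bigoplus H_1(\text{piece}), \qquad H_1(\Omega) = Z^k. \qquad (7)$$

The first homology of each piece is a direct summand of that of its boundary. So it vanishes for the piece bounded by the outer sphere. It also vanishes for the k pieces which contain the inserts, by Lemma 3.

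By (7), each of the remaining k pieces must have first homology Z, generated by the meridian of the corresponding sphere. Hence the angular coordinate around each sphere, transported by ψ, extends to a smooth circle-valued function on the corresponding piece.

**Step 2 [A mapping to a complex].** Let $Y_0$ be the result of surgery on $\mathcal L$ in $S^q$. Triangulate it so that the core circles of the surgery are edge loops. Denote the first of these loops by γ. Wedge $Y_0$ with a circle for each generator $x_v$, and attach a 2-cell for each of the k new relators. Subdivide each added cell into a bounded number of simplices. Call the resulting complex Y, with all simplices regular of unit size.

There is a mapping f: Ω → Y with the following properties:

- it is constant on the outer sphere;
- on the shell 2ρ ≤ r ≤ 4ρ around each sphere, it is the angular coordinate followed by the corresponding edge loop;
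- it is constant on the boundary of the tube around each circle;
- it is locally C-Lipschitz.

To construct f, send everything outside the small balls to the base point. Send the parts of the small balls outside the tubes around the spheres to $Y_0$ or to the circles $x_v$ in the natural way. The shell around a sphere can be deformed onto the core of its surgery, which gives the second property.

Next, deform f near each relator circle so that on its 2ρ-tube it is the projection to the circle followed by the attaching mapping of the 2-cell. On the shell ρ ≤ r ≤ 2ρ, replace this by the mapping onto that 2-cell with radial coordinate (r − ρ)/ρ. Only finitely many local models occur, so the Lipschitz bound is uniform.

By Step 1, $f \circ \psi^{-1}$ extends to a Lipschitz mapping $F: R^q \to Y$ which sends each complementary piece to a point or into an edge loop. We have no bound on its Lipschitz constant on these pieces, but they contribute no area. Since ψ is expanding, F multiplies the area of any Lipschitz disc by at most C.

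**Step 3 [Short loops].** For an integer j, let A(j) be the combinatorial area of $\gamma^j$ in the 2-skeleton of Y. This function is even and subadditive.

We use the deformation theorem of Federer and Fleming [28, Section 10.3] in the following form. If a loop in the 1-skeleton bounds a Lipschitz disc of area a, then its combinatorial area is at most Ca. Indeed, one pushes the disc into the 2-skeleton by radial projections and counts the preimages of a suitable point in each triangle.

Take the meridian of radius 3ρ around the first component of $\mathcal L$. Since ψ is expanding, the open ρ-neighborhood of its image lies in the image of the shell 2ρ ≤ r ≤ 4ρ. In particular D ≥ ρ. Within this neighborhood, the image of the meridian is homotopic to a loop in a cubic grid of mesh ρ/(10q).

The graph traced by this loop has at most $CD^q$ edges. Its simple cycles generate its first homology. Therefore their winding numbers $j_1, j_2, \dots$ with respect to the angular coordinate have greatest common divisor 1.

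Each simple cycle has length at most $CD^q$. So $|j_s| \le J := CD^q$, and the cycle bounds a cone of area at most $CD^{q+1}$. Applying F to the cone gives

$$A(j_s) \le CD^{q+1}. \qquad (8)$$

Finally, 1 is a sum of at most 2J terms $\pm j_s$. To see this, assume $j_1 \ne 0$. The residues of the $j_s$ generate $Z/j_1$, so some sum of fewer than $|j_1|$ terms is congruent to 1 modulo $j_1$. At most J further terms $\pm j_1$ make the sum equal to 1.

By (8), $A(1) \le CD^{2q+1}$. The 2-skeleton of Y maps cellularly to the presentation complex of P′, with each triangle going to a diagram of bounded area. Under this mapping γ goes to a fixed word which is conjugate to $g_1^{\pm 1}$ in Γ. Hence $\mathrm{Area}_{P'}(g_1) \le C(1 + A(1))$, and (6) gives (5). This proves Theorem 2. □

## 6 Choice of the presentations

We now deduce Theorem 1 from Theorem 2.

### 6.1 Dimension four

Let $\mathcal L$ be the trivial link with three components and meridians $g_1 = x$, y, t. Define

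$$V_0 = y, \qquad V_{n+1} = t^{-1} V_n^{-1} x V_n t, \qquad U_n = V_n^{-1} x V_n,$$

$$u_n = [U_n, x^3]\,[U_n, x^5]\,[U_n, x^7],$$

$$P_n = \langle x, y, t \mid y^{-1}xyx^{-2},\ t^{-1}xty^{-1},\ t^{-1}u_n \rangle.$$

Lishak [12, Theorem 2.3 and Remark 2.4] proved that $u_n$ is a consequence of the first two relators and that $\mathrm{Area}_{P_n}(x) > \mathrm{Tw}(n-1)$ for n > 5.

By the first fact, AC-moves turn the third relator into $t^{-1}$. They then turn the second relator into $xy^{-1}$ and the first into $x^{-1}$. So $P_n$ is AC-trivial. The recursion for $V_n$ gives a program of length O(n) for the relators.

Take $X_m = X_{P_{m+5}}$. By Theorem 2, statements (i) and (ii) hold with $\Phi(m) = (\mathrm{Tw}(m+4)/C)^{1/9}$. This is at least Tw(m) for large m.

**Note.** MacManus and Vankov [29] have shown that triviality is undecidable for presentations with two generators and two relators. They leave open whether their presentations of the trivial group are AC-trivial. If they are, Theorem 2 rules out a computable bound for q = 4 as well.

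### 6.2 Dimensions q ≥ 12

Let H be a finitely presented group, with generators $y_1, \dots, y_l$, such that the halting problem is many-one reducible to its word problem [30, Chapter 12]. Fix a word $w_0 \ne 1$ in H. We use a variant of the Adian–Rabin construction in the form given by Miller [31]. Let G be obtained from H by adding generators a, b, c and the relations

$$a^{-1}ba = c^{-1}(b^{-1}cb)c, \qquad a^{-2}(b^{-1}ab)a^2 = c^{-2}(b^{-1}cb)c^2,$$

$$a^{-3}[w_0, b]a^3 = c^{-3}bc^3, \qquad a^{-4-i}(y_i b)a^{4+i} = c^{-4-i}bc^{4+i}, \quad i = 1, \dots, l.$$

Abelianizing shows that G is perfect. For a word w in the $y_i$, let $s_w$ be the relator expressing

$$a^{-4}[w, b]a^4 = c^{-4}bc^4.$$

If w = 1 in H, this relation kills b, and then c, a and all the $y_i$.

If w ≠ 1, then b and the left sides of all the displayed relations freely generate a subgroup of $H * \langle b \rangle * \langle a \rangle$. Indeed, these elements have the form $a^{-i}v_i a^i$ with distinct i, and the normal form of each nonzero power of $v_i$ begins and ends with a nontrivial element of $H * \langle b \rangle$. The same argument applies to b and the right sides in $\langle b \rangle * \langle c \rangle$. So the quotient of G by $s_w$ is an amalgamated product, and it is nontrivial.

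Let $\tilde G$ be the universal central extension of G. It is finitely presented, and $H_1(\tilde G) = H_2(\tilde G) = 0$. Put

$$\Gamma = \tilde G \times \langle t \rangle, \qquad r_w = \tilde s_w t,$$

where t has infinite order and $\tilde s_w$ is $s_w$ lifted letter by letter.

The quotient of Γ by $r_w$ is a quotient of $\tilde G$, so it is perfect. In it $\tilde s_w$ is central, so it is a central extension of the quotient of G by $s_w$. Consequently, $r_w$ normally generates Γ if and only if w = 1 in H.

In particular, Γ is normally generated by one element. Also $H_1(\Gamma) = Z$ and $H_2(\Gamma) = 0$. By Kervaire's theorem [32], every finitely presented group with these three properties is the group of a smooth knot $S^{q-2} \subset S^q$, for each q ≥ 5. Take this knot as $\mathcal L$. Choose a presentation of Γ whose generators include a meridian $g_1$ and the letters used in the words $r_w$.

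Let $P_w$ be this presentation with the extra relator $r_w$, and put $\alpha(w) = \mathrm{Area}_{P_w}(g_1)$. A meridian normally generates a knot group, so α(w) is finite if and only if w = 1 in H.

Among the words of length at most m which are trivial in H, choose a word w that maximizes α(w). Denote the maximum by $\alpha_m$, and put $X_m = X_{P_w}$. Since $r_w$ has length O(m), Theorem 2 gives statements (i) and (ii) with

$$\Phi(m) = (\alpha_m/C)^{1/(2q+1)}.$$

It remains to show that $\alpha_m$ eventually exceeds any increasing computable function ξ. For a given integer N, the inequality α(w) ≤ N is decidable by enumerating van Kampen diagrams. By the recursion theorem, there is therefore a computable sequence of machines $M_n$, with associated words $w_n$, such that

$$w_n = 1 \text{ in } H \iff M_n \text{ halts} \iff \alpha(w_n) > \xi(\ell_{n+1}),$$

where $\ell_n = n + \max_{i \le n} |w_i|$.

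If $M_n$ did not halt, then $\alpha(w_n)$ would be finite, so $w_n = 1$, which is a contradiction. Hence every $M_n$ halts. For $\ell_n \le m < \ell_{n+1}$ we obtain $\alpha_m \ge \alpha(w_n) > \xi(m)$. This proves (iii) and completes the proof of Theorem 1. □

## References

[1] A. V. Bernstein, A. P. Kuleshov. Tangent Bundle Manifold Learning via Grassmann&Stiefel Eigenmaps. arXiv:1212.6031.

[2] A. Kuleshov, A. Bernstein, Yu. Yanovich. Asymptotically optimal method for manifold estimation problem. XXIX European Meeting of Statisticians, 2013.

[3] E. Aamari, C. Levrard. Nonasymptotic rates for manifold, tangent space and curvature estimation. Ann. Statist. 47, 2019.

[4] E. Aamari, C. Aaron, C. Levrard. Minimax boundary estimation and estimation with boundary. Bernoulli 29, 2023.

[5] S. Hill, F. X.-F. Ye. Geometric regularization of autoencoders via observed stochastic dynamics. arXiv:2604.16282.

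[6] J. Batson, C. G. Haaf, Y. Kahn, D. A. Roberts. Topological obstructions to autoencoding. arXiv:2102.08380.

[7] M. D. Kvalheim, E. D. Sontag. Why should autoencoders work? arXiv:2310.02250.

[8] E. Paluzo-Hidalgo, Y. Ike. Learning tangent bundles and characteristic classes with autoencoder atlases. arXiv:2602.22873.

[9] A. Nabutovsky. Non-recursive functions, knots "with thick ropes", and self-clenching "thick" hyperspheres. Comm. Pure Appl. Math. 48, 1995.

[10] J. Matoušek, M. Tancer, U. Wagner. Hardness of embedding simplicial complexes in $R^d$. arXiv:0807.0336.

[11] M. Freedman, V. Krushkal. Geometric complexity of embeddings in $R^d$. arXiv:1311.2667.

[12] B. Lishak. Balanced finite presentations of the trivial group. arXiv:1504.00418.

[13] M. R. Bridson. The complexity of balanced presentations and the Andrews–Curtis conjecture. arXiv:1504.04187.

[14] B. Lishak, A. Nabutovsky. Complexity of unknotting of trivial 2-knots. arXiv:1510.02773.

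[15] F. Manin, S. Weinberger. Algorithmic aspects of immersibility and embeddability. arXiv:1812.09413.

[16] R. Gompf, A. Stipsicz. 4-Manifolds and Kirby Calculus. AMS, 1999.

[17] J. Levine. A classification of differentiable knots. Ann. of Math. 82, 1965.

[18] H. Federer. Curvature measures. Trans. AMS 93, 1959.

[19] K. Deimling. Nonlinear Functional Analysis, §5. Springer, 1985.

[20] M. Freedman, F. Quinn. Topology of 4-Manifolds. Princeton, 1990.

[21] P. Ozsváth, Z. Szabó. Knot Floer homology and the four-ball genus. Geom. Topol. 7, 2003.

[22] M. Hedden. Knot Floer homology of Whitehead doubles. Geom. Topol. 11, 2007.

[23] H. Gluck. The embedding of two-spheres in the four-sphere. Trans. AMS 104, 1962.

[24] M. Kervaire, J. Milnor. Groups of homotopy spheres: I. Ann. of Math. 77, 1963.

[25] H. Toda. Composition Methods in Homotopy Groups of Spheres. Princeton, 1962.

[26] C. T. C. Wall. Surgery on Compact Manifolds. Academic Press, 1970.

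[27] J. J. Andrews, M. L. Curtis. Free groups and handlebodies. Proc. AMS 16, 1965.

[28] D. B. A. Epstein et al. Word Processing in Groups. Jones and Bartlett, 1992.

[29] J. P. MacManus, V. Vankov. Undecidability in two-relator presentations and four-manifolds. arXiv:2612.23192.

[30] J. J. Rotman. An Introduction to the Theory of Groups, 4th ed. Springer, 1995.

[31] C. F. Miller III. Decision problems for groups: survey and reflections. In: Algorithms and Classification in Combinatorial Group Theory. Springer, 1992.

[32] M. Kervaire. On higher dimensional knots. In: Differential and Combinatorial Topology. Princeton, 1965.
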